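# Optimal Local Updates in FedGSNR via One Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGSNR chooses each participant's number of local updates by minimizing the Wasserstein distance between two Gaussian gradient distributions. Its main theorem gives the minimizer and the minimum in closed form. The difficulty lies in finding the largest expected inner product of two Gaussian vectors with given laws. Existing short derivations align both covariance matrices, and either assume nonsingularity or need a further argument to remove that assumption. In this paper, we factor only one covariance matrix and move the factor across the inner product. One orthogonal diagonalization and the scalar Cauchy–Schwarz inequality then give both the bound and a coupling that attains it. The proof covers all means and all covariances, including singular and noncommuting ones. It uses no Wasserstein distance formula, matrix square root or limiting argument. We also restore a positive part that is missing from the printed minimum.

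## 1 INTRODUCTION

In federated learning, participants take several local gradient steps between aggregations. When their data are non-iid, the useful number of steps varies between participants. The FedGSNR paper, cited below as [FedGSNR], selects this number by bringing the distribution of a local update as close as possible to that of an ideal global update. Its main result, Theorem 3.7, solves this problem for Gaussian distributions. Both its algorithm and its Gradient Signal to Noise Ratio (GSNR) rest on that theorem.

The original proof quotes a formula for the distance between Gaussians and observes that the objective is quadratic. All of the work is therefore in the quoted formula. Moreover, the version quoted, Eq. (4) of [FedGSNR], is the one for commuting covariances, and in general it does not give the stated minimizer (Section 5). A complete proof has to solve the transport problem.

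Our approach is to leave the global gradient as it is. Write the centered local gradient as $QZ$, with $Z$ standard normal. For a centered global gradient $X$,

$$X^T(QZ)=(Q^TX)^TZ.$$

We are free to rotate $Q$ so that $Q^TX$ has independent coordinates. Both vectors on the right then have independent coordinates, and they can be matched one coordinate at a time.

Our contributions are the following:

- We give a self-contained proof of the optimal local update theorem from one diagonalization and one scalar inequality. The same argument treats covariances of every rank.
- We determine the minimum for all means, including the case in which the printed value is incorrect.
- We obtain the signal and noise decomposition behind GSNR from the same coupling.

**Related Work.** The Gaussian distance formula is due to Dowson & Landau (1982), Olkin & Pukelsheim (1982) and Givens & Shortt (1984). Our Lemma 3.1 is equivalent to it, so our contribution is the argument. The closest short derivations we know are those of Alfonsi & Jourdain (2025) and Ansari & Rüschendorf (2026). The former also uses coordinatewise Cauchy–Schwarz, and reaches singular covariances by compactness and continuity. The latter uses two aligned factors of positive definite covariances. Appendix A compares the proofs and credits the standard ideas that we use.

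## 2 PRELIMINARY

### 2.1 GLOBAL AND LOCAL UPDATES

Fix a learning rate $\eta>0$, a batch size $B>0$, vectors $\mu_g,\mu_l\in\mathbb R^d$, and symmetric positive semidefinite matrices $\Sigma_g,\Sigma_l\in\mathbb R^{d\times d}$. In [FedGSNR], one global step and $n$ local steps are modeled by

$$P_g=\mathcal N\Big(\eta\mu_g,\ \eta^2\frac{\Sigma_g}{B}\Big),\qquad P_n=\mathcal N\Big(n\eta\mu_l,\ n^2\eta^2\frac{\Sigma_l}{B}\Big).$$

As in that paper's optimization problem, $n$ ranges over $[0,\infty)$. We keep its abbreviations

$$L=\|\mu_g\|^2+\frac{\operatorname{tr}\Sigma_g}{B},\qquad M=\mu_l^T\mu_g+\frac{\operatorname{tr}\big((\Sigma_l\Sigma_g)^{1/2}\big)}{B},\qquad N=\|\mu_l\|^2+\frac{\operatorname{tr}\Sigma_l}{B}.$$

For positive semidefinite $A$ and $C$, the symbol $\operatorname{tr}((CA)^{1/2})$ has its usual meaning: the sum of the square roots of the eigenvalues of $CA$, counted with multiplicity. The proof of Lemma 3.1 shows that these eigenvalues are nonnegative.

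### 2.2 WASSERSTEIN DISTANCE

The quadratic Wasserstein distance is defined by

$$W_2^2(P,P')=\inf\big\{\mathbb E\|V-V'\|^2:\ V\sim P,\ V'\sim P'\big\}.$$

The infimum runs over all couplings, whether or not they are jointly Gaussian. This definition is all that we use from optimal transport.

We use three textbook facts from linear algebra:

- A positive semidefinite matrix can be written as $QQ^T$, where $Q$ has linearly independent columns (Cholesky elimination).
- A real symmetric matrix has an orthonormal eigenbasis.
- The products $FG$ and $GF$ have the same nonzero eigenvalues, with multiplicity.

From probability, we use that affine images of Gaussian vectors are Gaussian, and that a Gaussian vector with diagonal covariance has independent coordinates.

## 3 MINIMIZE THE DISTANCE WITH ONE DIAGONALIZATION

In this section, we state the results. Their complete proofs are in Appendix B. When a squared distance is expanded, only the inner product depends on the coupling, so we first maximize that term.

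**Lemma 3.1.** *Let $a,c\in\mathbb R^d$, and let $A,C$ be symmetric positive semidefinite. Over all couplings of $X\sim\mathcal N(a,A)$ and $Y\sim\mathcal N(c,C)$,*

$$\max\ \mathbb E[X^TY]=a^Tc+\operatorname{tr}\big((CA)^{1/2}\big).$$

Multiplying $Y$ by $n\ge0$ preserves the optimality of a coupling. A single coupling therefore serves for every number of local updates.

**Theorem 3.2** (Theorem 3.7 of [FedGSNR], with the positive part restored). *For every $n\ge0$,*

$$W_2^2(P_g,P_n)=\eta^2(L-2nM+n^2N).\tag{1}$$

*Suppose $N>0$, and put $M_+=\max(0,M)$. The unique minimizer over $n\ge 0$ is*

$$n_1^{opt}=\max\Big(0,\frac MN\Big),$$

*and the minimal squared distance is $(\Delta_1^{opt})^2=\eta^2\Delta^2$, where*

$$\Delta^2=L-\frac{M_+^2}{N}.$$

**Remark 3.3.** The minimizer is exactly the one in [FedGSNR], and so is the minimum when $M\ge0$. When $M<0$, the printed value $\Delta^2=L-M^2/N$ is false (Section 5). The correct value is $L$, which agrees with the discussion of $n_1^{opt}=0$ in Appendix C of that paper. The condition $N>0$ is needed for the original formulas to be defined. If $N=0$, then $P_n$ is the point mass at zero, and every $n$ gives the squared distance $\eta^2L$.

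Rescaling recovers Corollary 3.8 of [FedGSNR].

**Corollary 3.4.** *Let $N>0$ and $m>0$, and replace $P_g$ by $\mathcal N(m\eta\mu_g,\ m^2\eta^2\Sigma_g/B)$. The minimizer becomes $m\,n_1^{opt}$, and the minimal squared distance becomes $m^2(\Delta_1^{opt})^2$.*

## 4 CALCULATE GSNR BY THE OPTIMAL COUPLING

GSNR is motivated in [FedGSNR] by an analogy with orthogonal projection. Lemma 3.1 makes this an actual projection of random vectors.

Suppose $L,N>0$, and let $X\sim\mathcal N(\mu_g,\Sigma_g/B)$ and $Y\sim\mathcal N(\mu_l,\Sigma_l/B)$ be a maximizing pair. Split $Y$ into the signal $S=(M/L)X$ and the noise $T=Y-S$. Since $\mathbb E\|X\|^2=L$, $\mathbb E[X^TY]=M$ and $\mathbb E\|Y\|^2=N$, we have

$$\mathbb E[S^TT]=0,\qquad \mathbb E\|S\|^2=\frac{M^2}{L},\qquad \mathbb E\|T\|^2=N-\frac{M^2}{L}.$$

For $M>0$, the ratio of the root mean square signal to the root mean square noise is

$$r=\frac{M}{\sqrt{LN-M^2}}\in(0,\infty].$$

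With the convention $r=0$ for $M\le0$, Theorem 3.2 reads $\Delta^2=L/(1+r^2)$.

Definition 4.1 of [FedGSNR] has the same form, with $\operatorname{tr}(\Sigma_l^{1/2}\Sigma_g^{1/2})$ in place of $\operatorname{tr}((\Sigma_l\Sigma_g)^{1/2})$. The two agree when the covariances commute.

## 5 EXAMPLES

Two examples explain where we depart from the original text. In both, $B=\eta=1$.

**The necessity of the positive part.** Let $d=1$, $\mu_g=2$, $\mu_l=-2$ and $\Sigma_g=\Sigma_l=1$. Then $L=N=5$ and $M=-3$, so $n_1^{opt}=0$. Since $P_0$ is the point mass at zero, the squared distance there is the second moment of $P_g$, namely $5$. The printed formula gives $16/5$.

**The effect of noncommuting covariances.** Let $d=2$, let both means vanish, and take

$$\Sigma_g=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \Sigma_l=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Then $L=N=1$ and $M=1/\sqrt2$. Hence $n_1^{opt}=1/\sqrt2$, as the original theorem asserts. However, the objective in the original proof is

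$$\operatorname{tr}\big((\Sigma_g^{1/2}-n\Sigma_l^{1/2})^2\big)=1-n+n^2,$$

whose minimizer is $1/2$. That proof therefore does not cover this case.

## 6 CONCLUSION

We have proved the optimal local update theorem of FedGSNR directly from the definition of the Wasserstein distance, and corrected its minimum when $M<0$. Factoring only the local covariance reduces the transport problem to scalar Cauchy–Schwarz inequalities that can all be made equalities at once. This works equally well for singular and noncommuting covariances.

## REFERENCES

A. Alfonsi and B. Jourdain. Quadratic Wasserstein distance between Gaussian laws revisited with correlation. arXiv:2506.23742, 2025.

J. Ansari and L. Rüschendorf. Quadratic Wasserstein transport for elliptical distributions. arXiv:2611.32773, 2026.

R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. arXiv:1712.01504, 2017.

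D. C. Dowson and B. V. Landau. The Fréchet distance between multivariate normal distributions. *J. Multivariate Anal.*, 12(3):450–455, 1982.

[FedGSNR] FedGSNR: Accelerating federated learning on non-IID data via maximum gradient signal to noise ratio. Manuscript.

C. R. Givens and R. M. Shortt. A class of Wasserstein metrics for probability distributions. *Michigan Math. J.*, 31(2):231–240, 1984.

H. Hotelling. Relations between two sets of variates. *Biometrika*, 28:321–377, 1936.

M. Knott and C. S. Smith. On the optimal mapping of distributions. *J. Optim. Theory Appl.*, 43:39–49, 1984.

I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.*, 48:257–263, 1982.

A. Takatsu and T. Yokota. Cone structure of $L^2$-Wasserstein spaces. arXiv:0812.2752, 2008.

B. Wang and P. Wei. Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355, 2026.

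H. Yun and Y. Zemel. Gaussian optimal transport beyond Brenier's theorem. arXiv:2512.21464, 2025.

## A RELATED WORK

**Matrix optimization and transport maps.** The classical derivations maximize the trace of a cross-covariance $\Theta$ subject to positivity of the joint covariance matrix. Bhatia et al. (2017, Theorem 2 and Section 3) give a streamlined version for positive definite matrices, using the matrix geometric mean and a dual minimization. Another route, following Knott & Smith (1984), constructs a linear transport map and verifies an optimality criterion. Such a map need not exist for singular covariances.

**Aligned factors.** One can show that every admissible cross-covariance has the form $\Theta=A^{1/2}KC^{1/2}$ with $K$ a contraction, and then optimize $K$ by a polar decomposition. This handles singular matrices, but needs the factorization lemma, two matrix square roots and a trace inequality. Bhatia et al. (2017, Section 2) discuss these tools, and Yun & Zemel (2025) work with general covariance factors in Hilbert space.

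Ansari & Rüschendorf (2026, Section 2.2) give the shortest derivation we know for positive definite covariances. They standardize both vectors, using the factors

$$A^{1/2}\qquad\text{and}\qquad A^{-1/2}(A^{1/2}CA^{1/2})^{1/2},$$

and write the excess cost as a nonnegative quadratic form. Our argument is closest to theirs, but it does not construct a second factor. This removes the nested square roots, and it also removes the inverse that makes nonsingularity necessary.

**Shared correlations.** Alfonsi & Jourdain (2025) give an elementary proof for all positive semidefinite covariances, together with an optimal coupling. They diagonalize $A^{-1/2}(A^{1/2}CA^{1/2})^{1/2}A^{-1/2}$ to find a basis in which $A$ and $C$ share a correlation matrix, and then apply Cauchy–Schwarz in each coordinate. For singular matrices, they obtain the basis by regularization and compactness, and identify the optimal value by a second approximation. In our proof the coordinates are independent, and their standard deviations already sum to the required trace. Neither the shared correlation theorem nor the approximations are needed.

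**Standard ideas used here.** Whitening one quadratic form and rotating to diagonalize another is the classical method of simultaneous diagonalization. Pairing uncorrelated coordinates is familiar from canonical correlation analysis (Hotelling, 1936). Moving a linear map across the inner product is a standard change of variables in quadratic transport. The quadratic dependence on $n$ reflects the cone structure of Wasserstein space (Takatsu & Yokota, 2008), and Wang & Wei (2026) study the associated angles and projections. None of the results of these papers is assumed below.

## B PROOFS

### B.1 PROOF OF LEMMA 3.1

*Proof.* Write $C=QQ^T$, where $Q\in\mathbb R^{d\times k}$ has linearly independent columns. (If $C=0$, then $k=0$ and the sums below are empty.) We may replace $Q$ by $QO$ for any orthogonal $O$, so we can arrange that

$$Q^TAQ=\operatorname{diag}(s_1^2,\dots,s_k^2),\qquad s_i\ge0.$$

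This matrix has the same nonzero eigenvalues as $QQ^TA=CA$. Hence $\sum_i s_i=\operatorname{tr}((CA)^{1/2})$.

The map $z\mapsto c+Qz$ is injective and sends $\mathcal N(0,I_k)$ to $\mathcal N(c,C)$. Thus the random vectors $Y\sim\mathcal N(c,C)$ are exactly those of the form $c+QZ$, almost surely, with $Z\sim\mathcal N(0,I_k)$. The vector $U=Q^T(X-a)$ is Gaussian with covariance $Q^TAQ$, so its coordinates $U_i\sim\mathcal N(0,s_i^2)$ are independent. For every coupling, Cauchy–Schwarz gives

$$\mathbb E[X^TY]-a^Tc=\mathbb E[(X-a)^TQZ]=\sum_{i=1}^k\mathbb E[U_iZ_i]\le\sum_{i=1}^k s_i.$$

To attain equality, start from $X$ and set $Z_i=U_i/s_i$ whenever $s_i>0$. Take the remaining $Z_i$ to be standard normal, independent of each other and of $X$. Then $Z\sim\mathcal N(0,I_k)$, so $Y=c+QZ$ has the required law, and $\mathbb E[U_iZ_i]=s_i$ for every $i$. $\square$

### B.2 PROOF OF THEOREM 3.2

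*Proof.* The couplings of $P_g$ and $P_n$ are the laws of $(\eta X,n\eta Y)$ with $X\sim\mathcal N(\mu_g,\Sigma_g/B)$ and $Y\sim\mathcal N(\mu_l,\Sigma_l/B)$. For $n>0$ this is a rescaling, and for $n=0$ there is only one coupling. The cost is

$$\mathbb E\|\eta X-n\eta Y\|^2=\eta^2\big(L-2n\,\mathbb E[X^TY]+n^2N\big).$$

By Lemma 3.1, the maximum of $\mathbb E[X^TY]$ is $M$. Since $n\ge0$, Eq. (1) follows.

For $N>0$, the right side of Eq. (1) is a strictly convex parabola with vertex at $n=M/N$. Its unique minimizer on $[0,\infty)$ is $M_+/N$, where its value is $\eta^2(L-M_+^2/N)$. $\square$

### B.3 PROOF OF COROLLARY 3.4

*Proof.* Apply Theorem 3.2 with $m\eta$ in place of $\eta$ and $n/m$ in place of $n$. $\square$
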